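# How Do Batch Size and Attack Radius Govern Adversarial Weight Perturbation in ReLU Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial weight perturbation (AWP) is a standard remedy for robust overfitting. We ask how many examples are needed before a small AWP training objective guarantees a small robust test error. We study bias-free, fully connected ReLU binary classifiers with unit-norm inputs, the 0–1 loss, exact inner maximization, and $\ell_p$ attacks ($p\ge2$) of Euclidean radius $\bar\epsilon\le1/2$.

For sufficiently wide networks of fixed depth $L$ and fixed relative weight radius $\gamma\le1/100$, the worst-case answer is $\min\{b,d,\bar\epsilon^{-2}\}$ up to constant and logarithmic factors, where $b$ is the batch size and $d$ the input dimension. The input attack therefore acts as a smaller batch.

This substitution can cost a factor exponential in depth. On a problem with $d$, $L$, $1/\gamma$ and $1/\bar\epsilon$ polynomial in $k$, the full-batch objective gives no guarantee even with $2^k/k$ examples. With batches of size $b$, by contrast, $\tilde O(L(b/\gamma^2)^4+db/\gamma^2)$ examples suffice at every width.

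## 1 Introduction

Adversarial training (Madry et al., 2018) suffers from robust overfitting: late in training, robust test error rises while robust training error falls (Rice et al., 2020). AWP (Wu et al., 2020) largely removes this effect by adding a second adversary. One adversary perturbs each input, and the other moves each weight matrix by a fraction $\gamma$ of its norm.

Xu and Zhang (2026) explain this success through a PAC-Bayesian bound driven by the loss curvature and the covariance of the SGD iterates. Their analysis assumes Gaussian or Gaussian-mixture posteriors and a locally quadratic loss. Its complexity term sums over all parameters, and it has no matching lower bound. It leaves a basic question open: *when does flatness, in the form that AWP optimizes, rule out robust overfitting?*

The difficulty is that the weight adversary must use one perturbation for a whole batch. A network can be fragile at every example and still look flat, because no single perturbation harms many examples at once.

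**Contributions.** We work with bias-free ReLU binary classifiers, unit-norm inputs and the exact 0–1 objective (Section 3.1).

1. For wide networks of fixed depth and fixed small $\gamma$, we determine the sample complexity up to constants and logarithms (Section 3). It is the *effective batch size* $\min\{b,d,\bar\epsilon^{-2}\}$. The attack radius enters because the two adversaries cooperate: the input attack writes the label into coordinates that the network barely uses, and the weight perturbation installs a path that reads it.
2. When $L$ and $1/\gamma$ grow, we prove an exponential separation between small and large batches on the same data, architecture and radii (Section 4).

The upper bounds hold simultaneously for all weights, and hence at every checkpoint of any learning-rate schedule.

## 2 Related Work

**Weight Perturbation.** Wu et al. (2020) justify AWP with a Gaussian PAC-Bayes argument. Fitting the Gaussian inside the perturbation ball brings in the parameter count, as is explicit in Foret et al. (2021). The benefit of small batches, called $m$-sharpness, was observed by Foret et al. (2021) and studied by Andriushchenko and Flammarion (2022). Deng and Pang (2026) bound the Hessian at linearly stable minima in terms of batch size, and Sun and Lin (2026) bound generalization along sharpness-aware trajectories. Wen et al. (2023) show that Hessian-flat networks can fail to generalize. We know of no published matching bounds for AWP in terms of batch size and attack radius.

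**Robust Generalization.** The closest earlier result is the all-layer margin bound of Wei and Ma (2020). It gives each example its own perturbation and contains $\sqrt{\text{width}}$ or entrywise $\ell_1$ norms. The robust margin bound of Xiao et al. (2024) also uses entrywise $\ell_1$ norms. Our bounds concern a shared perturbation and grow with neither width nor weight norms.

**Proof Techniques.** Simulating a nearby network by a perturbation is an idea of Wei and Ma (2020). Our covering argument combines Golowich et al. (2018) with a net of the attack set, as in Mustafa et al. (2022). Overwriting a narrow subnetwork is a known backdoor technique (Qi et al., 2022). Lemma 4.1 draws on compression (Arora et al., 2018), the duality used in Wasserstein robust optimization (Blanchet and Murthy, 2019), and the Shapley–Folkman argument.

## 3 Bounding Robust Generalization via the Effective Batch Size

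### 3.1 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma$ for the ReLU. The letter $C$ denotes absolute constants. A network $W=(W_1,\dots,W_L)$, with $L\ge2$, computes
$$f_W(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R .$$
The sample $\mathcal S$ consists of $n$ i.i.d. examples $(x,y)$ with $x\in\mathbb R^d$, $|x|=1$ and $y\in\{\pm1\}$.

Attacks lie in $\mathcal B=\{\delta:\|\delta\|_p\le\epsilon\}$, where $p\in[2,\infty]$. Their Euclidean radius is $\bar\epsilon=\epsilon d^{1/2-1/p}$. Throughout, $\bar\epsilon\le1/2$ and $\gamma\in(0,1]$.

**Definition 3.1** (AWP error). *An example is attackable for $W$ if $yf_W(x+\delta)\le0$ for some $\delta\in\mathcal B$. Let $\mathcal R(W)$ be the probability of this event and $\hat{\mathcal R}(W,\mathcal S)$ its frequency in $\mathcal S$. The AWP error is*
$$\mathcal A_b(W,\mathcal S)=\mathbb E_{I}\Big[\max_{\|V_l\|_F\le\gamma\|W_l\|_F\ \forall l}\hat{\mathcal R}(W+V,I)\Big],$$
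*where $I$ is a uniformly random subsample of $\mathcal S$ of size $\min\{b,n\}$.*

For $b=n$, this is the objective of Wu et al. (2020) with the 0–1 loss. For smaller $b$, it is the minibatch objective that their algorithm approximates. The logistic version, divided by $\ln 2$, dominates it.

The next lemma, proven in Appendix A.2, is the statistical step behind all our upper bounds. We call two networks in the same class of a partition *classmates*.

**Lemma 3.2** (Generalization from Classmates). *Let $U(W,\mathcal S)\ge0$. Suppose that for every pool of $n+n^2$ examples, the networks can be partitioned into at most $e^H$ classes such that $\hat{\mathcal R}(W',\mathcal S)\le U(W,\mathcal S)$ for all classmates $W,W'$ and all size-$n$ subsamples $\mathcal S$ of the pool. Put $u=(H+\ln(2/\alpha))/n$. Then with probability at least $1-\alpha$, every $W$ satisfies*
$$\mathcal R(W)\le U+\sqrt{2uU}+2u+2/n .$$

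### 3.2 Relating Robust Generalization to Batch Size and Attack Radius

Define the **effective batch size**
$$b_{\rm eff}=\min\{b,\ d,\ \bar\epsilon^{-2}\}.$$
The following theorem is proven in Appendices A.3 and A.4.

**Theorem 3.3** (Upper Bound). *There is an absolute constant $C$ such that, with $K=(2/\gamma)^{CL}$, each statement below holds for every data distribution with probability at least $1-\alpha$, simultaneously for all $W$.*

*(i) If all hidden widths are at least $K\sqrt{b_{\rm eff}}$, then*
$$\mathcal R(W)\le4\,\mathcal A_b(W,\mathcal S)+\frac{K\,b_{\rm eff}\ln^2(2n)+C\ln(2/\alpha)}{n}.$$

*(ii) If $\bar\epsilon>0$ and all hidden widths are at least $K/\bar\epsilon$, then for any batch size, including $b=n$,*
$$\mathcal R(W)\le\mathcal A_b(W,\mathcal S)+\frac{K}{d\bar\epsilon^2}+\sqrt{\frac{K\bar\epsilon^{-2}\ln^2(2n)+C\ln(2/\alpha)}{n}} .$$

The next theorem, proven in Appendix A.5, shows that $b_{\rm eff}$ is the right quantity.

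**Theorem 3.4** (Lower Bound). *Let $\gamma\le1/100$ and $\bar\epsilon\le1/(4\sqrt n)$, and let all hidden widths be at least $2$. Let $x$ be a uniformly random standard basis vector and $y$ an independent uniform sign. Then $\mathcal R(W)\ge1/2$ for every $W$, while*
$$\mathbb E_{\mathcal S}\min_W\mathcal A_b(W,\mathcal S)\le\frac{49\gamma^2n}{\min\{b,n\}}+\frac nd .$$

Theorem 3.3(i), Theorem 3.4 and Markov's inequality give the sample complexity.

**Corollary 3.5.** *Fix $L$ and $\gamma\le1/100$, and let all hidden widths be at least $K\sqrt{b_{\rm eff}}$.*

- *If $n\ge C_{L,\gamma}\,b_{\rm eff}\ln^2(2b_{\rm eff})$, then for every distribution, with probability at least $0.99$, every network with AWP error at most $0.06$ has $\mathcal R\le1/4$.*
- *If $n\le b_{\rm eff}/100$, then for some distribution, with probability at least $3/4$, every minimizer of the AWP error has AWP error at most $0.06$ and $\mathcal R\ge1/2$.*

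**Remark 3.6.** In high dimension, the full-batch objective has a threshold at $\bar\epsilon\approx n^{-1/2}$. Below it, and in particular without an attack, a flat network can memorize random labels. Sufficiently far above it, part (ii) bounds the robust test error by the training objective plus a vanishing term.

**Remark 3.7.** Theorem 3.3 can be averaged over any posterior, including a point mass, and no KL term appears. In our setting, the posterior collapse studied by Xu and Zhang (2026) therefore cannot weaken the guarantee that the AWP error provides.

## 4 Can the Attack Replace Small Batches in Deep Networks?

The factor $K$ is exponential in depth. We now show that small batches avoid this cost and large batches do not.

### 4.1 Small-Batch Regime

Call $W$ *normalized* if $\|W_l\|_F=1$ for all $l$. The following lemma, proven in Appendices B.1 and B.2, says that only boundedly many networks can be told apart on a batch, whatever the widths.

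**Lemma 4.1** (Exact Simulation). *Put $\kappa=b/\gamma^2$ and $H=C(L\kappa^4+d\kappa)\ln^2(2\kappa)$. For any hidden widths, the normalized networks can be partitioned into at most $e^H$ classes with the following property. For all classmates $W,W'$ and all $x_1,\dots,x_b\in\mathbb R^d$, some $V$ with $\max_l\|V_l\|_F\le\gamma$ satisfies*
$$f_{W+V}(x_i)=f_{W'}(x_i),\qquad i=1,\dots,b .$$

Apply the lemma to worst-case attacks on $W'$ in each batch and average over batches. This gives $\hat{\mathcal R}(W',\mathcal S)\le\mathcal A_b(W,\mathcal S)$, so Lemma 3.2 yields the next theorem.

**Theorem 4.2** (Polynomial Bound for Small Batches). *Let $u=(H+\ln(2/\alpha))/n$, with $H$ as in Lemma 4.1. For every distribution and any hidden widths, with probability at least $1-\alpha$, every $W$ satisfies*
$$\mathcal R(W)\le\mathcal A_b(W,\mathcal S)+\sqrt{2u\,\mathcal A_b(W,\mathcal S)}+2u+2/n .$$

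### 4.2 Large-Batch Regime

The following theorem is proven in Appendix B.3.

**Theorem 4.3** (Exponential Lower Bound for Large Batches). *There is an absolute constant $C_0$ such that the following holds for all large $k$. Let*
$$d=2k+1,\quad L=2k+4,\quad\gamma\le k^{-C_0},\quad\bar\epsilon\le k^{-2},\quad n=\lfloor2^k/k\rfloor .$$
*There is a distribution such that, for all sufficiently large hidden widths, with probability at least $1-2^{-k}$ some network satisfies*
$$\mathcal R(W)\ge1-1/k\qquad\text{and}\qquad\mathcal A_b(W,\mathcal S)\le1/k\ \text{ for all }b\ge n/k .$$

**Remark 4.4.** Take $\gamma=k^{-C_0}$ and $\bar\epsilon=k^{-2}$. For $b\le n^{1/5}$, Theorem 4.2 bounds $\sup_W(\mathcal R-\mathcal A_b)$ by $k^{O(1)}n^{-1/10}$ with high probability. For $b\ge n/k$, the same supremum is at least $1-2/k$.

Here $b_{\rm eff}\le2k+1$, so at this $\gamma$ any valid factor $K$ in the remainder of Theorem 3.3(i) is at least $2^{L/2}/L^{O(1)}$. Unlike Theorem 3.4, Theorem 4.3 exhibits one bad near-minimizer and makes no claim about all minimizers.

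## 5 Conclusion

For wide, bias-free ReLU networks of fixed depth and fixed small weight radius, the AWP objective starts to certify robustness at about $\min\{b,d,\bar\epsilon^{-2}\}$ examples. When $L$ and $1/\gamma$ grow, small batches can give an exponentially better guarantee than large ones.

These are worst-case results about the exact objective, and the constants are too large for numerical certificates. They do not cover approximate attacks, normalization layers or residual connections. The absence of biases matters too, since a perturbed bias is a direction shared by all inputs. We do not know whether Theorem 4.2 can be made linear in $b$.

## A Proofs of the Results in Section 3

Rescaling a layer by a positive factor changes neither $\mathcal R$ nor $\mathcal A_b$. If a layer is zero, then $\mathcal A_b=1$. So the upper bounds need only be proven for normalized networks. We make the customary measurability assumptions.

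### A.1 Standard Tools

**(T1)** Suppose membership in a family of sets is decided by a Boolean formula in $s$ polynomial conditions, of degree at most $\Delta$, in the point and $P$ real parameters. Then the VC dimension is at most $2P\log_2(8e\Delta s)$ (Goldberg and Jerrum, 1995).

**(T2)** Take a family of VC dimension at most $v$, with $v\ge1$, a finitely supported probability measure, and an integer $k\ge Cv/\theta^2$. Then the empirical measure of some $k$ points is within $\theta$ of the given measure on every set of the family (Li et al., 2001).

**(T3)** Depth-$L$ ReLU networks with $\|W_l\|_F\le M_l$ have Rademacher complexity at most $B(\sqrt{2L\ln2}+1)\prod_lM_l/\sqrt N$ on $N$ inputs of norm at most $B$ (Golowich et al., 2018).

**(T4)** Let $\theta\le1$. A $[-2,2]$-valued class with fat-shattering dimension $v$ at scale $\theta/4$ has, on any $N$ points, a sup-norm $\theta$-cover of log-size at most $C(v+1)\ln^2(2N/\theta)$ (Alon et al., 1997).

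**(T5)** Let $\varepsilon_i$ be independent uniform signs and let each $\phi_i$ be 1-Lipschitz. Then $\mathbb E\sup_t\sum_i\varepsilon_i\phi_i(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_it_i$. If $\phi_i(0)=0$, the same holds with absolute values and a factor $2$. Also, $Y=\sup_t|\sum_i\varepsilon_it_i|$ satisfies $\mathbb EY^2\le C(\mathbb EY)^2$ (Ledoux and Talagrand, 1991, Chapter 4).

### A.2 Proof of Lemma 3.2

Add $n^2$ fresh examples to $\mathcal S$ to form a pool $Z$. If $\mathcal S$ admits a violating $W$, fix one. By Chebyshev's inequality, with probability at least $3/4$ over the fresh examples,
$$\mathcal R(W)\le\hat{\mathcal R}(W,Z)+2/n .$$

Now condition on the unordered pool. In each class, choose $W'$ maximizing $q=\hat{\mathcal R}(W',Z)$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963). So, except with probability $e^{H-nu}=\alpha/2$, all these representatives satisfy $q-\sqrt{2uq}\le\hat{\mathcal R}(W',\mathcal S)$.

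On this event, every classmate $W$ has $q-\sqrt{2uq}\le U(W,\mathcal S)$. Solving for $q$ gives
$$\hat{\mathcal R}(W,Z)\le q\le U+\sqrt{2uU}+2u .$$
A violation therefore has probability at most $(4/3)(\alpha/2)\le\alpha$. $\square$

### A.3 AWP Forces a Margin

Put $g=(\gamma/4)^L$, $\theta_0=(g/8)^4$ and $K_0=16/(g\theta_0)$. Call an example *$\rho$-weak* if $yf_W(x+\delta)\le\rho$ for some $\delta\in\mathcal B$. Let $M_\rho(W,\mathcal S)$ be the fraction of $\rho$-weak examples in $\mathcal S$.

**Lemma A.1.** *Let $W$ be normalized, let $\rho=1/(K_0\sqrt Q)$, and let all hidden widths be at least $m=3L/\rho$.*

*(i) If $Q=b_{\rm eff}$, then $M_\rho\le3\mathcal A_b$.*

*(ii) If $Q=\bar\epsilon^{-2}$, then $M_\rho\le\mathcal A_b+128/(\theta_0^3d\bar\epsilon^2)$.*

**Proof.** *Step 1: installing a path.* Define the mass of a neuron as the squared norm of its incoming and outgoing weights. Each hidden layer has total mass $2$, so its two lightest neurons have mass at most $4/m$ together. Delete these neurons in every hidden layer.

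This moves each matrix by at most $\sqrt{8/m}\le\gamma/2$. All operator norms are at most $1$, so each layer's deletion changes the output at $x'$ by at most $2|x'|/m$.

Given a unit vector $e$, connect the freed neurons by the blocks
$$\tfrac\gamma4(e,-e)^\top,\quad\tfrac\gamma4I_2,\ \dots,\ \tfrac\gamma4I_2,\quad\tfrac\gamma4(-1,1).$$
Each block has Frobenius norm at most $\gamma/2$. The resulting network $W^e$ is thus an allowed perturbation of $W$, and
$$\big|f_{W^e}(x')-f_W(x')+g\langle e,x'\rangle\big|\le3L/m=\rho\qquad\text{for }|x'|\le3/2. \tag{1}$$

*Step 2: using the batch.* Suppose $\min\{b,d\}\le Q/\theta_0^2$. In a given batch, fix a witness $x'=x+\delta$ for each weak example. The witnesses have norm at least $1/2$ and span a space of dimension $j\le\min\{b,d\}$. Draw $e$ uniformly from its unit sphere.

A coordinate of a uniform unit vector in $\mathbb R^j$ is at least $1/(3\sqrt j)$ with probability at least $1/3$. So each witness satisfies
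$$gy\langle e,x'\rangle\ge g/(6\sqrt j)\ge2\rho$$
with probability at least $1/3$. By (1), the example is then attackable for $W^e$. Averaging over batches gives $M_\rho\le3\mathcal A_b$.

*Step 3: using the attack.* Suppose $Q=\bar\epsilon^{-2}$ and $d\ge1/\theta_0$. At least half the columns of $W_1$ have squared norm at most $2/d$. Choose a set $\Omega$ of $\lfloor\theta_0d\rfloor$ such columns, and put $\theta=|\Omega|/d\in[\theta_0/2,\theta_0]$. Let $e$ have entries $\pm|\Omega|^{-1/2}$ on $\Omega$ and zero elsewhere. Set
$$\lambda=\theta^{1/4},\qquad s=\theta^{3/4-1/p}\bar\epsilon\ge\theta_0\bar\epsilon/2 .$$

For a weak example with witness $\delta$, define
$$\tilde\delta=(1-\lambda^p)\,\delta_{\Omega^c}+y\,s\,e,$$
with $\lambda^\infty=0$. Since $\|se\|_p=\lambda\epsilon$, we have $\tilde\delta\in\mathcal B$. By Hölder's inequality and $p/4+1/p\ge1$,
$$|W_1(\tilde\delta-\delta)|\le\lambda^p\bar\epsilon+2\sqrt{2/d}\,|\Omega|^{1-1/p}\epsilon=(\theta^{p/4}+2\sqrt2\,\theta^{1-1/p})\bar\epsilon\le4\theta^{1/4}s\le gs/2 .$$
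If $y\langle e,x\rangle\ge-s/4$, then (1) gives
$$yf_{W^e}(x+\tilde\delta)\le2\rho+gs/2-3gs/4\le0. \tag{2}$$
The same $W^e$ serves every batch.

*Step 4: conclusion.* For (i), if Step 2 does not apply, then $b_{\rm eff}=\bar\epsilon^{-2}$ and $d\ge1/\theta_0$. One of $\pm e$ has $y\langle e,x\rangle\ge0$ on at least half the weak examples, so (2) gives $M_\rho\le2\mathcal A_b$.

Claim (ii) is trivial if $d<1/\theta_0$. Otherwise, give $e$ random signs, so that $\mathbb E\langle e,x\rangle^2\le1/|\Omega|$. For some choice of signs, the fraction of $\mathcal S$ with $|\langle e,x\rangle|>s/4$ is at most
$$16/(|\Omega|s^2)\le128/(\theta_0^3d\bar\epsilon^2).$$
All other weak examples satisfy (2). $\square$

### A.4 Proof of Theorem 3.3

Take $Q$ and $\rho$ from the relevant part of Lemma A.1. We may assume $Q\le n$, since otherwise the bound is trivial. In both parts $\bar\epsilon\le K_0\rho$. Put $r=\lceil(16K_0)^2\rceil$, so that $\bar\epsilon/\sqrt r\le\rho/16$.

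*Reducing the attack to $r$ dimensions.* Let $B\in\mathbb R^{d\times r}$ hold the top $r$ right singular vectors of $W_1$, padded with zero columns if needed. Put $F_W(x,\xi)=f_W(x+B\xi)$, which is 1-Lipschitz in $\xi$. The remaining singular values are at most $r^{-1/2}$, so
$$|f_W(x+\delta)-F_W(x,B^\top\delta)|\le\rho/16\qquad\text{for }\delta\in\mathcal B. \tag{3}$$

*Covering the functions.* Fix a pool $Z$. Let $\Xi$ be a $\rho/16$-net of the $\bar\epsilon$-ball in $\mathbb R^r$, of size at most $(1+32K_0)^r$.

Each $F_W$ is a depth-$L$ network whose first layer $[W_1,W_1B]$ has Frobenius norm at most $\sqrt2$. A set shattered at scale $\theta$ has Rademacher complexity at least $\theta$, so (T3) bounds the fat-shattering dimension by $CL/\theta^2$. By (T4), the networks fall into at most $\exp(K_0^CQ\ln^2(2n))$ classes within which the $F_W$ differ by at most $\rho/8$ on $Z\times\Xi$.

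*Covering the attack sets.* This step is needed only if $\bar\epsilon>0$. Let $q\in[1,2]$ be the exponent dual to $p$, and let $a_1,\dots,a_d$ be the columns of $B^\top/\sqrt r$. At a unit vector $v$, the $q$-th power of the support function of $B^\top\mathcal B/(\bar\epsilon\sqrt r)$ is
$$d^{q/2-1}\sum_j|\langle a_j,v\rangle|^q=\int|\langle\omega,v\rangle|^q\,d\nu(\omega).$$
Here $\nu$ puts mass $d^{q/2-1}|a_j|^q$ at $a_j/|a_j|$. These masses sum to at most $1$ by Jensen's inequality, and we put the remainder at $0$.

The sets $\{\omega:|\langle\omega,v\rangle|>t\}$ have VC dimension $O(r)$. Apply (T2) with accuracy $1/(4r^2)$, integrate over levels, and round the resulting $O(r^5)$ points to a fixed $1/(8r^2)$-net of the unit ball. This describes the integral to within $1/(2r^2)$ for all $v$, using $O(r^6\ln r)$ bits.

Refine the classes by this description. Since $q\le2$, the support functions of classmates differ by at most $1/r$. Their sets $B^\top\mathcal B$ are therefore within Hausdorff distance $\bar\epsilon/\sqrt r\le\rho/16$.

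*Comparing classmates.* Let $W,W'$ be classmates, and suppose $yf_{W'}(x+\delta')\le0$ for an example in $Z$. Choose $\delta\in\mathcal B$ and $\xi\in\Xi$ such that both $B^\top\delta$ and $\xi$ lie within $\rho/16$ of $B'^\top\delta'$. By (3),
$$yf_W(x+\delta)\le yF_W(x,\xi)+\tfrac{3\rho}{16}\le yF_{W'}(x,\xi)+\tfrac{5\rho}{16}\le yf_{W'}(x+\delta')+\tfrac{7\rho}{16}\le\rho .$$
Hence $\hat{\mathcal R}(W',\mathcal S)\le M_\rho(W,\mathcal S)$.

Apply Lemma 3.2 with $U=M_\rho$, and then Lemma A.1. For (i), use $\sqrt{6u\mathcal A_b}\le\mathcal A_b+3u/2$. For (ii), use $M_\rho\le1$ and note that the claim is trivial if $u>1$. Finally, $K_0\le(2/\gamma)^{CL}$. $\square$

### A.5 Proof of Theorem 3.4

The label is independent of the input, so $\mathcal R\ge1/2$. Call an example *unique* if its input occurs once in $\mathcal S$. The expected fraction of other examples is at most $n/d$.

Let $w=n^{-1/2}\sum_{i\text{ unique}}y_ix_i$, and let $v=(1,-1,0,\dots,0)^\top$ in the dimension of each hidden layer. Take
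$$W_1=vw^\top/\sqrt2,\qquad W_l=vv^\top/2\quad(1<l<L),\qquad W_L=v^\top/\sqrt2 .$$
Fix an allowed perturbation $V$. The unique inputs are orthonormal, so at most $49\gamma^2n$ of them have $|V_1x_i|>1/(7\sqrt n)$. We show that no other unique example is attackable. By symmetry, assume $y_i=1$.

Call a preactivation *good* if it equals $av+\zeta$ with $a>0$ and $|\zeta|\le a/3$. Under any attack the first preactivation is good, because
$$a\ge\frac{n^{-1/2}-\bar\epsilon}{\sqrt2}\ge\frac1{2\sqrt n},\qquad|\zeta|\le\frac1{7\sqrt n}+\gamma\bar\epsilon\le\frac1{6\sqrt n}.$$

A good preactivation gives a state $h$ with $h_1\ge2a/3$ whose remaining coordinates have norm at most $a/3\le h_1/2$. The next preactivation has $a=(h_1-h_2)/2\ge h_1/4$ and $|\zeta|\le2\gamma h_1$, so it is good too. The output is at least $h_1/(2\sqrt2)-2\gamma h_1>0$.

Each batch therefore contains at most $49\gamma^2n$ attackable unique examples. Averaging over batches proves the claim. $\square$

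## B Proofs of the Results in Section 4

### B.1 Simulating One Hidden Layer

Put $\tau=\gamma/21$, $r=\lceil b/\tau^2\rceil$ and $D=b^2+rb$. A *neuron* is a pair $(u,v)\in\mathbb R^{r+b}\times\mathbb R^r$. For $X\in\mathbb R^{(r+b)\times b}$, define
$$\psi_X(u,v)=\big(\sigma(X^\top u)\sigma(X^\top u)^\top,\ v\,\sigma(X^\top u)^\top\big)\in\mathbb R^D .$$
This map is continuous and positively homogeneous of degree two. For a list $w=(w_1,\dots,w_m)$ of neurons, put $\Psi_X(w)=\sum_j\psi_X(w_j)$ and $\|w\|^2=\sum_j|w_j|^2$.

**Lemma B.1.** *For each $m$, the lists with $\|w\|^2\le2$ can be partitioned into at most $\exp(Cr^4\ln^2r)$ classes with the following property. For classmates $w,w'$, any $X$, and any $w''$ with $\|w''-w'\|\le\tau$, some $\tilde w$ satisfies $\|\tilde w-w\|\le8\tau$ and $\Psi_X(\tilde w)=\Psi_X(w'')$.*

**Proof.** Since $\Psi_X$ ignores order, sort $w$ and $w'$ by decreasing norm, and reorder $w''$ along with $w'$. Put $N_0=2D+3$ and $k_0=\lceil2N_0/\tau^2\rceil$. If $m\le k_0+N_0$, use cells of diameter $\tau$ and take $\tilde w=w''$.

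Otherwise, call the first $k_0$ neurons *heavy*, the next $N_0$ *spare*, and the rest *light*. Let $J$ index the light neurons. Any $N_0$ non-heavy neurons have total squared norm at most $\tau^2$.

*Step 1: test functions.* Call $F=\langle\Lambda,\psi_X(\cdot)\rangle$ *admissible* if $F(a)\le|a|^2$ for all $a$. Define
$$F_\lambda(\omega)=\sup_a\{F(a)-\lambda|a-\omega|^2\}.$$
For $\lambda\in\{2,4\}$, this function is 2-homogeneous and takes values in $[-4,2]$ on the unit sphere. We claim that the sets $\{F_\lambda>s\}$ have VC dimension $O(rb(b+\ln r))$.

The objective tends to $-\infty$ as $|a|\to\infty$, so it has maximizers. Choose a maximizer $a=(u,v)$ for which the largest number of the constraints $\langle u,X_i\rangle=0$ hold, where $X_i$ are the columns of $X$. Near $a$, on the subspace these constraints define, the objective is a quadratic determined by the activation pattern.

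Its Hessian on that subspace is negative semidefinite. A null direction would keep the objective constant until a further constraint held, which must happen because the objective tends to $-\infty$. This would contradict the choice of $a$, so the Hessian is negative definite. Hence $a$ solves a nonsingular Lagrange system, specified by an activation pattern and an independent subset of the constraints. By Cramer's rule, $a$ is a rational function of $(X,\Lambda,\lambda,\omega)$ of degree $O(r)$.

Thus $F_\lambda(\omega)>s$ exactly when one of at most $4^b$ such systems is nonsingular and its solution obeys the pattern's weak sign conditions and has value above $s$. This is a formula in at most $4^b(b+2)$ polynomial conditions of degree $O(r)$, with $O(rb)$ parameters. The claim follows from (T1).

*Step 2: the classes.* Apply (T2), with accuracy $\tau^2/12$, to the directions of the light neurons weighted by their squared norms. Integrate over levels and rescale. This gives $k=O(r^3\ln r)$ neurons $\hat w_i$, with the same total squared norm as the light neurons, such that
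$$\Big|\sum_{j\in J}F_\lambda(w_j)-\sum_iF_\lambda(\hat w_i)\Big|\le\tau^2 \tag{4}$$
for all admissible $F$ and $\lambda\in\{2,4\}$.

The heavy neurons and $\hat w$ together form a vector of norm at most $\sqrt2$ in dimension $O(r^4\ln r)$. Classify $w$ by the cell containing this vector, in a partition into cells of diameter $\tau$. This gives the stated number of classes.

*Step 3: fractional simulation.* Fix $X$ and let $T=\sum_{j\text{ not heavy}}\psi_X(w''_j)$. Put $w_0=0$ and
$$\mathcal K_j=\{(\psi_X(a),t):\ t\ge|a-w_j|^2\},\qquad j\in J\cup\{0\}.$$
We claim that $(T,12\tau^2)$ lies in the closed convex hull of $\sum_j\mathcal K_j$. If it does not, separation gives $F=\langle\Lambda,\psi_X\rangle$ and $\lambda\ge0$ with
$$\langle\Lambda,T\rangle-12\lambda\tau^2>\sum_{j\in J\cup\{0\}}F_\lambda(w_j). \tag{5}$$

The term $j=0$ is finite, so homogeneity forces $F(a)\le\lambda|a|^2$, and that term is zero. If $\lambda=0$, the left side of (5) is nonpositive and the right side is zero, which is impossible. We may therefore scale to $\lambda=1$, so that $F$ is admissible. Then
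$$\begin{aligned}
\langle\Lambda,T\rangle&\le\sum_{j\text{ not heavy}}F_4(w'_j)+4\tau^2\le\sum_{j\in J}F_4(w'_j)+6\tau^2\le\sum_iF_4(\hat w'_i)+7\tau^2\\
&\le\sum_iF_2(\hat w_i)+11\tau^2\le\sum_{j\in J}F_1(w_j)+12\tau^2 .
\end{aligned}$$
We used (4) twice, together with $F_4(\omega')\le F_2(\omega)+4|\omega-\omega'|^2$ and $F_2\le F_1$. This contradicts (5).

*Step 4: rounding to actual neurons.* Let $(T',t)$ lie in the convex hull, with $t\le13\tau^2$. Write it as a sum over $j$ of convex combinations of points of $\mathcal K_j$, with weights $\alpha_{js}$ and neurons $a_{js}$.

The weights satisfy one normalization for each $j$ and $D+1$ further linear equations. In a basic solution, at most $D+1$ indices use more than one point, and these indices use at most $2D+2$ points in total. Call these indices, together with $0$, *split*. Define $\tilde w$ as follows.

- Each heavy neuron becomes $w''_j$, at total squared cost at most $4\tau^2$.
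- Each unsplit light neuron becomes its single $a_{js}$. Call the total squared cost $t_1$.
- Each split light neuron becomes $0$, at total squared cost at most $\tau^2$.
- The spare neurons become the at most $N_0$ vectors $\sqrt{\alpha_{js}}\,a_{js}$ from split indices, padded with zeros.

Let $t_2=\sum_{j\text{ split},\,s}\alpha_{js}|a_{js}-w_j|^2$, so that $t_1+t_2\le13\tau^2$. The last item costs at most
$$2\sum_{j\text{ split},\,s}\alpha_{js}|a_{js}|^2+2\tau^2\le4t_2+6\tau^2 .$$
Hence $\|\tilde w-w\|^2\le63\tau^2$. By homogeneity, the non-heavy neurons of $\tilde w$ contribute exactly $T'$ to $\Psi_X$. Let $T'\to T$ and pass to a convergent subsequence. $\square$

### B.2 Proof of Lemma 4.1

*The classes.* Write $W_l=A_lS_lB_l^\top+T_l$. Here $A_l$ and $B_l$ hold the top $r$ singular vectors, padded with zero columns. The diagonal matrix $S_l$ holds the singular values, rounded down to multiples of $r^{-1/2}$. Choose $A_L=(1,0,\dots,0)$.

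The operator norm of $T_l$ is at most $r^{-1/2}$, so
$$\|T_lP\|_F\le\tau\quad\text{for every orthogonal projection }P\text{ of rank at most }b. \tag{6}$$

Represent hidden layer $l$ by the list whose $u$-parts are the rows of $[A_lS_l,0]$ and whose $v$-parts are the rows of $B_{l+1}S_{l+1}$. The class of $W$ records all the $S_l$, the classes of these lists under Lemma B.1, and a cell of diameter $\tau$ containing $S_1B_1^\top$. The logarithm of the number of classes is at most $CLr^4\ln^2r+Cdr\ln r\le H$.

*Hidden states.* Let $W'$ be a classmate of $W$. Let $H'_l$ be the matrix of its layer-$l$ activations on the $b$ inputs, with $H'_0$ the input matrix. Let $Q$ have $b$ columns: an orthonormal basis of the column space of $H'_{l-1}$, padded with zeros. Put $G=[B'_l,Q]^\top$ and $X=GH'_{l-1}$. The operator norm of $G$ is at most $\sqrt2$, and
$$W'_lH'_{l-1}=[A'_lS_l,\ T'_lQ]\,X .$$

By (6), $\|T'_lQ\|_F\le\tau$. So for $l<L$, Lemma B.1 gives matrices $\tilde U_l$ and $\tilde V_l$, within $8\tau$ of $[A_lS_l,0]$ and $B_{l+1}S_{l+1}$ respectively, such that $\tilde H_l=\sigma(\tilde U_lX)$ satisfies
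$$\tilde H_l^\top\tilde H_l=H_l'^\top H'_l,\qquad\tilde V_l^\top\tilde H_l=S_{l+1}B_{l+1}'^\top H'_l. \tag{7}$$
The first identity gives an orthogonal matrix $O_l$ with $O_l\tilde H_l=H'_l$.

Put $\Gamma_l=(\tilde U_l-[A_lS_l,0])G$ for $l<L$, and $\Gamma_L=T'_LQQ^\top$. Then $\|\Gamma_l\|_F\le12\tau$. The matrices
$$Z_l=(A_lS_lB_l'^\top+\Gamma_l)H'_{l-1}$$
satisfy $\sigma(Z_l)=\tilde H_l$ for $l<L$, and $Z_L=W'_LH'_{L-1}$.

*The perturbed network.* Let $\tilde H_0=H'_0$, and let $P_l$ project onto the column space of $\tilde H_l$. Define
$$\begin{aligned}
\tilde W_1&=A_1S_1B_1'^\top+\Gamma_1+T_1(I-P_0),\\
\tilde W_l&=A_l\tilde V_{l-1}^\top+\Gamma_lO_{l-1}+T_l(I-P_{l-1})\qquad(l\ge2).
\end{aligned}$$
By (7), $\tilde W_l\tilde H_{l-1}=Z_l$ for every $l$. So $\tilde W$ and $W'$ agree on the $b$ inputs. By (6), $\|\tilde W_l-W_l\|_F\le8\tau+12\tau+\tau=\gamma$. $\square$

### B.3 Proof of Theorem 4.3

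The network first erases the input attack. It then errs only if an amplifier stays near an unstable equilibrium. Unseen inputs sit exactly at the equilibrium. Training inputs receive tiny random offsets, and no shared perturbation can cancel many of them.

Let $N=2^k$ and $M=k^5$. For $z\in\{0,1\}^k$, put
$$g(z)=(1,z_1,1-z_1,\dots,z_k,1-z_k).$$
Let $z$ be uniform, $x=g(z)/\sqrt{k+1}$ and $y=1$. By homogeneity, we may feed the network $g(z)+\delta$ with $|\delta|\le2k^{-3/2}$. Below, $\mathrm{poly}$ denotes a quantity at most $k^C$, with $C$ independent of $C_0$ and of the widths.

**Step 1: a memory layer.** For standard Gaussian $u$ and unit vectors with inner product $t$,
$$\mathbb E\,\sigma(\langle u,x\rangle)\sigma(\langle u,x'\rangle)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}$$
(Cho and Saul, 2009). The second derivative in $t$ is $1/(2\pi\sqrt{1-t^2})$. So all Taylor coefficients are nonnegative, and the coefficient of an even degree $q\ge2$ is at least $q^{-3}/C$.

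Distinct inputs have inner product in $[0,k/(k+1)]$. For $q=2(k+1)^2$, the entrywise $q$-th power of their Gram matrix is therefore $\succeq I/2$, by diagonal dominance. By the Schur product theorem, the kernel matrix is $\succeq k^{-6}I/C$.

Sampling enough rows and normalizing gives a fixed matrix $U$ with $\|U\|_F=1$ such that the Gram matrix of the vectors $\sigma(Ug(z))$ is $\succeq k^{-8}I$. Put $\eta=1/(Mk^4\sqrt N)$. For any $s:\{0,1\}^k\to\{1,\dots,M\}$, some vector $a$ with $|a|\le1$ then satisfies
$$\langle a,\sigma(Ug(z))\rangle=\eta\,s(z)\,\mathbf 1\{z\text{ occurs in }\mathcal S\}\qquad\text{for all }z. \tag{8}$$

**Step 2: the network.** Every hidden layer copies a reference unit $c$, which starts as the first input coordinate. Units not mentioned below are *idle*, with zero incoming and outgoing weights.

- Layers $1,\dots,k$ contain $k$ pairs of units. Each unit computes $\sigma(c-2h')$, where $h'$ is its partner's value in the previous layer.
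- Layer $k+1$ computes $\sigma(Uh)$, where $h$ is the state in layer $k$ and $U$ is padded with zeros.
- Layer $k+2$ computes a unit $\pi=\sigma(c/3+\langle a,\sigma(Uh)\rangle)$.
- The next $k$ layers each apply $\pi\mapsto\sigma(c-2\pi)$.
- The last two layers output $|\pi-c/3|-c/10$.

If $z$ does not occur in $\mathcal S$, the unperturbed network keeps $\pi=1/3$ and outputs $-1/10$. Hence $\mathcal R(W)\ge1-1/k$.

Every matrix has Frobenius norm $O(\sqrt k)$. So allowed perturbations satisfy $\|V_l\|_F\le\beta:=Ck^{1/2-C_0}$. Fix such a $V$.

**Step 3: erasing the attack.** Consider states $h$ with $c>0$ and $|h/c-g(z)|\le1/10$, in which the pair units with $g_j(z)=0$ vanish. On these states, a perturbed layer $l\le k$ acts as
$$h\mapsto c\,g(z)+E_{l,z}(h). \tag{9}$$
The map $E_{l,z}$ has coordinates $g_j(z)(V_lh)_j$ on the first $2k+1$ units and $\sigma((V_lh)_j)$ on idle units. It is homogeneous and $\beta$-Lipschitz. So the induced map on $h/c$ preserves this set of states and is $O(\beta\sqrt k)$-Lipschitz, hence $1/2$-Lipschitz.

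After layer $1$, the clean and attacked states both lie in the set, with $|h/c-g(z)|=O(1/k)$. Rescale the attacked input by a positive factor so that the two reference values agree in layer $k$. The two states in layer $k$ then differ by at most $2^{-k}$. In all later layers, the states have norm $O(\sqrt k)$ and $c=1+o(1)$.

**Step 4: an error determines the offset.** For $i=0,\dots,k$, write the attacked state in layer $k+2+i$ in the coordinates $\chi_i=(c_i,t_i,\iota_i)$. Here $t_i=\pi_i-c_i/3$, and $\iota_i$ collects the idle units.

Suppose the output is nonpositive. Then $|t_k|\le1/5$. Whenever $|t_{i+1}|\le1/5$, the unit $\pi_{i+1}$ is active, so
$$t_{i+1}=-2t_i+\langle\psi_i,\chi_i\rangle$$
for a vector $\psi_i$ of norm $O(\beta)$ that depends only on $V$. This implies $|t_i|\le1/5$. By backward induction, all of $\pi_0,\dots,\pi_k$ are active, and
$$\begin{gathered}
c_i=c_0+\sum_{j<i}\langle v_j,\chi_j\rangle,\qquad\iota_i=\sigma(V'_{i-1}\chi_{i-1})\quad(i\ge1),\\
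t_i=(-\tfrac12)^{k-i}t_k-\sum_{j=i}^{k-1}(-\tfrac12)^{j-i+1}\langle\psi_j,\chi_j\rangle .
\end{gathered} \tag{10}$$
The vectors $v_j$ and matrices $V'_j$ depend only on $V$ and have Frobenius norm $O(\beta)$.

View (10) as a fixed-point equation for $(\chi_i)$ with boundary data $(c_0,\iota_0,t_k)$. Its right side is $O(k\beta)$-Lipschitz in the norm $\max_i2^{-i}|\chi_i|$. So it has a unique solution for any boundary data. Changing the data changes $t_0$ by at most
$$C\big(|\Delta c_0|+|\Delta\iota_0|+2^{-k}|\Delta t_k|\big).$$

Now define two functions of $z$, using only the clean input to the perturbed network.

- Let $\hat t(z)$ be the value of $t_0$ in the solution of (10) with the clean $(c_0,\iota_0)$ and with $t_k=0$.
- Let $\zeta(z)$ be the clean preactivation of $\pi_0$, minus $c_0/3$, minus $\langle a,\sigma(Ug(z))\rangle$.

Put $\omega=\hat t-\zeta$. By Step 3 and (8), every attackable training input satisfies
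$$|\eta s(z)-\omega(z)|\le\mathrm{poly}\cdot2^{-k}\le\eta/4. \tag{11}$$

**Step 5: the functions $\omega$ have low complexity.** Consider a family of vector-valued functions $F(z)$ indexed by all $(V,a)$ with $\|V_l\|_F\le\beta$ and $|a|\le1$. Define
$$\mu(F)=\mathbb E_\varepsilon\sup_{V,a}\Big|N^{-1/2}\sum_z\varepsilon_zF(z)\Big| .$$
This quantity is subadditive. If $A$ is independent of $z$ and $\|A\|_F\le\lambda$, then
$$\mu(AF)\le\lambda\mu(F),\qquad\mu(\sigma(AF))\le2\lambda\mu(F). \tag{12}$$
The matrix $A$ may depend on $(V,a)$. For the second inequality, pull the row norms out of $\sigma$, take the supremum over unit rows, and apply (T5). By (T5), multiplying a scalar family by $g_j(z)$ at most doubles $\mu$.

*First $k$ layers.* Let $h_l$ be the clean state in layer $l$. By (9), $h_l-g$ equals $E_{l,z}(h_{l-1})$ plus $g$ times the sum of the earlier changes in $c$. Hence
$$\mu(h_l-g)\le Ck^3\beta\max_{j<l}\mu(h_j).$$
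Since $\mu(g)\le\sqrt{k+1}$, induction gives $\mu(h_l)\le2\sqrt{k+1}$ and $\mu(h_k-g)\le\mathrm{poly}\cdot\beta$. By (12), the state in layer $k+1$ and the clean $(c_0,\iota_0)$ have $\mu\le\mathrm{poly}$.

*Amplifier.* Solve (10) by fixed-point iteration from zero. By (12), each iteration sends $\max_i\mu(\chi_i)$ to at most $\mathrm{poly}+O(k\beta)\max_i\mu(\chi_i)$. This maximum therefore stays below $\mathrm{poly}$. The formula for $t_0$ and Fatou's lemma give $\mu(\hat t)\le\mathrm{poly}\cdot\beta$.

*Memory.* Let $u_j$ be the rows of $U$ and $u'_j$ their perturbations. Up to a term with $\mu\le\mathrm{poly}\cdot\beta$,
$$\zeta=\sum_ja_j\Delta_j,\qquad\Delta_j=\sigma(\langle u_j+u'_j,h_k\rangle)-\sigma(\langle u_j,g\rangle).$$
The rows with $|u'_j|>\sqrt\beta|u_j|$ form matrices of Frobenius norm at most $2\sqrt\beta$, both before and after perturbation. By (12), they contribute at most $\mathrm{poly}\cdot\sqrt\beta$.

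For the other rows, let $Y_j$ be the supremum of $|N^{-1/2}\sum_z\varepsilon_z\Delta_j(z)|$ over all $V$ with $|u'_j|\le\sqrt\beta|u_j|$. The row $u_j$ is fixed, and $\Delta_j$ is a 1-Lipschitz function of
$$\langle u_j,h_k-g\rangle+\langle u'_j,h_k\rangle$$
that vanishes at zero. So (T5) gives $\mathbb EY_j^2\le\mathrm{poly}\cdot\beta|u_j|^2$. By Cauchy–Schwarz, these rows contribute at most $(\sum_j\mathbb EY_j^2)^{1/2}\le\mathrm{poly}\cdot\sqrt\beta$.

Altogether, $\mu(\omega)\le\mathrm{poly}\cdot\sqrt\beta$. The family of functions $\omega$ depends on neither $s$ nor $\mathcal S$.

**Step 6: choosing the offsets.** Draw the $s(z)$ independently and uniformly from $\{1,\dots,M\}$. Let $\phi:\mathbb R\to[0,1]$ be $4/\eta$-Lipschitz, equal to $1$ on $[-\eta/4,\eta/4]$, and zero outside $(-\eta/2,\eta/2)$.

For fixed $\omega$ and $z$, at most one value of $s(z)$ makes $\phi(\eta s(z)-\omega(z))$ positive. Symmetrization and (T5) give
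$$\mathbb E_s\sup_\omega\frac1N\sum_z\phi\big(\eta s(z)-\omega(z)\big)\le\frac1M+\frac{8\mu(\omega)}{\eta\sqrt N}\le\frac1M+\mathrm{poly}\cdot\sqrt\beta\le\frac2M$$
once $C_0$ is large enough. Fix an $s$ for which the supremum is at most $2/M$. By (11), under any allowed $V$, at most $2N/M$ distinct training inputs are attackable.

The probability that some input occurs more than $k$ times is at most $N\binom nkN^{-k}\le2^{-k}$. Outside this event, at most $2kN/M\le n/k^2$ training examples are attackable under any allowed $V$. Hence $\mathcal A_b(W,\mathcal S)\le1/k$ for all $b\ge n/k$. $\square$
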